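# Tight regret bounds against the optimal input in hindsight for data-driven online control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a stable, unconstrained linear system from one noise-free, persistently exciting trajectory. The online measurement noise is arbitrary, and the economic costs are adversarial, $\alpha$-strongly convex and $l$-smooth. Nonhoff and Müller bounded the regret in this setting relative to the optimal steady states. We determine what is possible relative to the optimal input sequence in hindsight. For this benchmark, every controller can suffer linear regret even if the optimal steady state never moves. Nevertheless, we attain regret $O(l\sqrt{l/\alpha}\,\mathcal S^*)$ plus an initial-state term, where $\mathcal S^*$ is the squared path length of the optimal input itself. The constants depend on the system but not on the horizon. A matching lower bound holds exactly when the transfer function has a nonzero derivative at $1$. Moreover, a horizon-independent bound requires data that identify the transfer function. If two stable candidates remain, whose difference has a zero of order $k\ge1$ at $1$, the minimax regret is $\Theta(T^{1/(k+1)}S^{k/(k+1)})$, given $\mathcal S^*\le S$ with $1\le S\le T$ and bounded gradients along the optimum.

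## I. INTRODUCTION

This paper asks how closely an online controller can approach the optimal cost of a linear time-invariant system when each cost function is revealed only after the input has been applied. Nonhoff and Müller [1] pose this problem for unknown systems, noisy output measurements and economic costs, i.e., costs whose minimizers need not be steady states. Because the optimal input depends on future costs, they replace it by the sequence of optimal steady states and bound the resulting regret by the path length of that sequence. This benchmark ignores the benefit of dynamic operation, such as heating a building before energy becomes expensive. We return to the original benchmark.

Existing bounds against the optimum in hindsight mostly depend on the variation of the problem data. They cover costs that are minimized at steady states [2], [3], control with predictions [4], and known quadratic costs with varying disturbances [5]. Other work competes with sequences of policies of path length $P$, at rates $\tilde O(\sqrt{T(1+P)})$ [6] and, for fixed quadratic costs, $\tilde O(1+T^{1/3}P^{2/3})$ [7]. Recent results treat general fixed policy classes [8] and steady states of affine controllers [9].

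Closest to our results are bounds in terms of the movement of the optimum itself. Without dynamics, smooth strongly convex costs admit regret proportional to the squared path length of the minimizers [10]. There, each optimal decision becomes known one step later, whereas with dynamics even past optimal inputs depend on future costs. For scalar decisions with linear switching costs, [11] bounds the excess cost by the switching cost of the offline optimum. For quadratic switching costs, [12] finds the optimal competitive ratio. To our knowledge, no bound proportional to the squared path length of the optimal input was known for general stable systems with economic costs.

We make three contributions. First, we give a controller with such a bound under the assumptions of [1], including a version that uses one gradient per step. Second, we determine the optimal dependence on the condition number for every system whose transfer function has a nonzero first or second derivative at $1$. Third, we find the exact rate under incomplete knowledge of the system. In particular, knowledge of the steady-state manifold alone does not permit a horizon-independent bound.

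Section II describes the setting and Section III the algorithm. Section IV states the bounds. Section V shows that both the path length and the algorithm of [1] have to be replaced, and Section VI concludes.

Several ingredients have precedents. Partial gradients of a reparametrized control problem are used in [4], and adjoint filtering of gradients in [13]. We also use the standard analyses of delayed gradients [14] and smooth losses [15]. Lemma 2 is a Caccioppoli-type cutoff estimate, related to the decay of inverses of band matrices [16]. Our first lower bound follows a pattern from [12], namely a long quiet phase followed by a steep cost.

*Notation:* Sequences are identified with stacked vectors and are zero at negative times unless stated otherwise. Norms are Euclidean or induced, and $\dagger$ denotes the pseudoinverse. We set $\Delta u_t=u_t-u_{t-1}$ and $\mathcal S(u)=\sum_{t=0}^T\|\Delta u_t\|^2$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $c$ depends only on the system and the fixed design choices $K$ and $\chi$ below.

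## II. SETTING

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad \tilde y_t=y_t+e_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $n\ge1$, $u_t\in\mathbb R^m$ and $z_t=(u_t,y_t)$. The initial state is unknown and the noise $e$ is arbitrary.

**Assumption 1.** The realization (1) is minimal and Schur stable.

Its transfer function is $G(q)=D+C(qI-A)^{-1}B=\sum_{j\ge0}G_jq^{-j}$. The steady-state manifold is the range of $M=\begin{bmatrix}I\\G(1)\end{bmatrix}$. Let $r\ge1$ be the smallest integer with $G^{(r)}(1)\neq0$, and let $\bar r=\min\{r,2\}$. Generically, $r=1$.

**Assumption 2.** Every cost $L_t$ is $\alpha$-strongly convex and $l$-smooth, with known $0<\alpha\le l$.

We put $\kappa=l/\alpha$. For $\delta z=z-z'$ and $\delta p=\nabla L_t(z)-\nabla L_t(z')$, we have the standard inequalities
$$\langle\delta p,\delta z\rangle\ge\max\{\alpha\|\delta z\|^2,\ \|\delta p\|^2/l\}. \tag{2}$$

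**Assumption 3.** A noise-free input-output trajectory is available whose input is persistently exciting of order $2\bar n+1$, where $\bar n\ge n$ is known.

These assumptions follow from those of [1]. An *online controller* chooses $u_t$ deterministically from its prior information, the functions $L_0,\dots,L_{t-1}$ and the measurements $\tilde y_0,\dots,\tilde y_{t-1}$. Let $u^*$ minimize $\sum_{t=0}^TL_t(z_t)$ subject to (1), with trajectory $z^*$. We study
$$\mathcal R=\sum_{t=0}^T\big(L_t(z_t)-L_t(z_t^*)\big),\qquad \mathcal S^*=\mathcal S(u^*).$$

The following standard parametrization gives each decision a finite memory.

**Lemma 1.** *Under Assumptions 1 and 3, matrices $\Phi_0,\dots,\Phi_n$ with the following properties can be computed from the data.*

1. *The map $v\mapsto\Phi v$, $(\Phi v)_t=\sum_j\Phi_jv_{t-j}$, is a bijection onto the trajectories with $x_0=0$. The input $u$ of $\Phi v$ satisfies $\|v\|\le c_1\|u\|$ and $\mathcal S(v)\le c_1^2\mathcal S(u)$, with $c_1$ independent of $T$.*
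2. *The matrix $\bar\Phi=\sum_j\Phi_j$ equals $M$ times an invertible matrix. If $r\ge2$, then $E=\bar\Phi^\dagger\sum_jj\Phi_j$ satisfies $\sum_j\Phi_j(E-jI)=0$.*

*Proof.* By the fundamental lemma [17], the data Hankel matrix of depth $\bar n+1$ spans all trajectories of that length. It therefore determines the current output from the current input and the previous $\bar n$ samples. Iterating from rest gives the impulse response and hence a minimal realization.

Choose $K$ such that $A+BK$ is nilpotent and substitute $u=Kx+v$. Then
$$\Phi_0=\begin{bmatrix}I\\D\end{bmatrix},\qquad \Phi_j=\begin{bmatrix}K\\C+DK\end{bmatrix}(A+BK)^{j-1}B\quad(j\ge1).$$
The inverse map $u\mapsto v$ is the stable causal filter $I-K(qI-A)^{-1}B$, which commutes with $\Delta$. This proves the first claim.

Let $U(q)$ be the inverse of this filter. Both are finite at $q=1$, so $U(1)$ is invertible, and
$$\sum_j\Phi_jq^{-j}=\begin{bmatrix}I\\G(q)\end{bmatrix}U(q).$$
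Thus $\bar\Phi=MU(1)$. If $G'(1)=0$, differentiation at $1$ shows that the columns of $\sum_jj\Phi_j$ lie in the range of $\bar\Phi$. ∎

## III. ALGORITHM

The nominal cost $J_0(v)=\sum_{t=0}^TL_t((\Phi v)_t)$ is $\alpha_0$-strongly convex and $l_0$-smooth, where $\alpha_0=\alpha/c_1^2$ and $l_0=l(\sum_j\|\Phi_j\|)^2$. Denote its minimizer by $v^\circ$. For $s\le T-n$, its partial gradient with respect to $v_s$ is
$$g_s(v)=\sum_{j=0}^n\Phi_j^\top\nabla L_{s+j}\big((\Phi v)_{s+j}\big). \tag{3}$$
Although $v^\circ_s$ depends on the entire future, the equation $g_s(v^\circ)=0$ is therefore known after $n$ steps. The algorithm is built on this fact.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. For an integer $H\ge4n$ and a time $t\ge H+2n$, let
$$I_t=\{t-H-2n,\dots,t\},\quad \psi(s)=\chi\Big(\frac{s-t+H+n}{H}\Big)^4,\quad W_s=\psi(s)I+\psi'(s)E, \tag{4}$$
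where $E$ is given by the formula in Lemma 1 for every $r$. For sequences $w$ on $I_t$, define
$$|w|_t^2=\sum_{s-1,s\in I_t}\|w_s-w_{s-1}\|^2,\qquad F_t(w)_s=W_s^\top g_s(w)+\frac{\alpha H^2}{2}\,\nabla_{w_s}|w|_t^2 .$$
The term $W_s^\top g_s(w)$ is present only for $t-H-n<s<t-n$. It thus involves only entries in $I_t$ and costs revealed by time $t$.

> **Algorithm 1.** Set $v_0=0$, $\gamma=1/(2(n+1)^2l_0)$, $H=\lceil c_H\kappa^{1/(2\bar r)}\rceil$ and $\varepsilon=1/H$, with $c_H$ from Lemma 2. At each time $t$:
>
> 1. Apply the input part of $(\Phi v)_t$ and receive $L_t$.
> 2. If $t<H+2n$, set $\hat v_t=0$. Otherwise, solve $F_t(w)=0$ and set $\hat v_t=w_t$.
> 3. With $g_s=0$ for $s<0$, update
> $$v_{t+1}=(1-\varepsilon)\big(v_t-\gamma g_{t-n}(v)\big)+\varepsilon\hat v_t. \tag{5}$$
>
> *One-gradient version:* use $\hat v_t=v_t$ and $\varepsilon=\gamma\alpha_0/8$ instead.

Step 2 looks for a slowly varying sequence that nearly satisfies the optimality conditions known so far. Step 3 takes a delayed gradient step and pulls weakly towards this estimate. The measurements are not used. The one-gradient version evaluates each $\nabla L_t$ only at $(\Phi v)_t$.

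Step 2 is well defined by the next lemma.

**Lemma 2.** *Let Assumptions 1–3 hold. If $c_H\ge4n$ is large enough, depending only on $\Phi$ and $\chi$, then for $\delta=w-w'$,*
$$\langle F_t(w)-F_t(w'),\delta\rangle\gtrsim\alpha N(\delta)^2,\qquad N(\delta)^2:=H\max_{s\in I_t}\|\delta_s\|^2+H^2|\delta|_t^2. \tag{6}$$
*In particular, $F_t$ has a unique zero.*

*Proof.* For $t-H-n\le s\le t$, let $\delta z_s=(\Phi\delta)_s$ and let $\delta p_s$ be the corresponding difference of gradients of $L_s$. Exchanging sums, the left-hand side of (6) equals
$$\sum_s\langle\delta p_s,\psi(s)\delta z_s+\varrho_s\rangle+\alpha H^2|\delta|_t^2,\qquad \varrho_s=\sum_j\Phi_j\big(W_{s-j}-\psi(s)I\big)\delta_{s-j}. \tag{7}$$

Because $\psi$ is a fourth power, $|\psi'|\lesssim H^{-1}\sqrt\psi$ and $|\psi''|\lesssim H^{-2}\sqrt\psi$. Also, $\sqrt{\psi(s')}\lesssim\sqrt{\psi(s)}+H^{-2}$ for $|s-s'|\le n$. Taylor's formula gives
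$$\|W_{s-j}-\psi(s)I-\psi'(s)(E-jI)\|\lesssim H^{-2}\big(\sqrt{\psi(s)}+H^{-2}\big).$$
The leading part of $\varrho_s$ is thus $\psi'(s)\sum_j\Phi_j(E-jI)\delta_{s-j}$. If $r\ge2$, Lemma 1 lets us replace $\delta_{s-j}$ by $\delta_{s-j}-\delta_s$ in this sum. In either case,
$$\|\varrho_s\|\lesssim H^{-\bar r}\big(\sqrt{\psi(s)}+H^{-2}\big)m_s,\qquad m_s=\sum_{j=0}^n\big(\|\delta_{s-j}\|+H\|\delta_{s-j}-\delta_s\|\big),$$
and $\sum_sm_s^2\lesssim N(\delta)^2$.

We apply Young's inequality to the part containing $\sqrt{\psi(s)}$, and $\|\delta p_s\|\lesssim lm_s$ to the other part. Since $\bar r\le2$,
$$|\langle\delta p_s,\varrho_s\rangle|\le\frac{\psi(s)}{2l}\|\delta p_s\|^2+c\,lH^{-2\bar r}m_s^2 .$$
By (2), expression (7) is at least
$$\frac\alpha2\Big(\sum_s\psi(s)\|\delta z_s\|^2+H^2|\delta|_t^2\Big)-c'lH^{-2\bar r}N(\delta)^2. \tag{8}$$

It remains to bound the bracket from below. As $\bar\Phi$ is injective, $\|\delta_s\|\lesssim\|\delta z_s\|+\sum_j\|\delta_{s-j}-\delta_s\|$. At least $H/4$ indices have $\psi=1$, so one of them, say $s_0$, satisfies
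$$H\|\delta_{s_0}\|^2\lesssim\sum_s\psi(s)\|\delta z_s\|^2+|\delta|_t^2 .$$
Any two entries of $\delta$ differ by at most $\sqrt{2H}\,|\delta|_t$. Hence the bracket in (8) is $\gtrsim N(\delta)^2$. Since $lH^{-2\bar r}\le\alpha c_H^{-2\bar r}$, a large $c_H$ gives (6).

Finally, $F_t$ is Lipschitz and strongly monotone, so $w\mapsto w-\tau F_t(w)$ is a contraction for small $\tau>0$. ∎

## IV. THEORETICAL RESULTS

We first show that Step 2 estimates the optimum in hindsight from past costs alone.

**Lemma 3.** *Under Assumptions 1–3, the estimates of Step 2 satisfy $\sum_{t=0}^T\|\hat v_t-v_t^\circ\|^2\lesssim H^2\mathcal S(v^\circ)$.*

*Proof.* Let $F_t(w)=0$ and $\delta=w-v^\circ$ on $I_t$. Since $g_s(v^\circ)=0$, (6) and the Cauchy–Schwarz inequality give
$$\alpha N(\delta)^2\lesssim\alpha H^2|v^\circ|_t|\delta|_t\le\alpha H|v^\circ|_tN(\delta).$$
Thus $\|\delta_t\|^2\le N(\delta)^2/H\lesssim H|v^\circ|_t^2$. Each increment of $v^\circ$ belongs to at most $2H$ windows, so these terms sum to $\lesssim H^2\mathcal S(v^\circ)$. For each of the first $H+2n$ times, the squared error is $\|v_t^\circ\|^2\le2H\mathcal S(v^\circ)$. ∎

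**Theorem 1 (upper bound).** *Let Assumptions 1–3 hold. For every horizon and every measurement noise, Algorithm 1 achieves*
$$\mathcal R\lesssim l\kappa^{1/(2\bar r)}\mathcal S^*+l\kappa^3\|x_0\|^2 .$$
*The one-gradient version achieves $\mathcal R\lesssim l\kappa\,\mathcal S^*+l\kappa^3\|x_0\|^2$.*

All theorems are proved in the appendix. Theorem 1 places no restriction on the size or variation of the gradients. Like [1], it has only a constant initialization term. It concerns a different benchmark, however, and does not imply the steady-state bound of [1].

For the costs of [2], [3], the quantity $\mathcal S^*$ is controlled by the variation of the targets. Indeed, suppose each $L_t$ is minimized at a steady state $M\eta_t$. Applying the input $\eta$ exceeds $\sum_t\min L_t$ by $\lesssim l(\mathcal S(\eta)+\|x_0\|^2)$. Strong convexity then bounds $\|u^*-\eta\|^2$ and yields $\mathcal S^*\lesssim\kappa(\mathcal S(\eta)+\|x_0\|^2)$.

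**Theorem 2 (lower bound).** *Let Assumption 1 hold, $x_0=0$ and $e=0$. Fix $0<\alpha\le l$ and $S>0$. For all sufficiently large $T$ and every online controller, even one that knows the system, there are quadratic costs satisfying Assumption 2 with*
$$\mathcal S^*=S\qquad\text{and}\qquad\mathcal R\gtrsim l\kappa^{1/(2r)}S .$$

For a system at rest, the best ratio $\mathcal R/\mathcal S^*$ that can be guaranteed for all horizons is therefore as follows.

| System | Optimal ratio |
|---|---|
| $G'(1)\ne0$ | $\Theta(l\kappa^{1/2})$ |
| $G'(1)=0$, $G''(1)\neq0$ | $\Theta(l\kappa^{1/4})$ |
| $r\ge3$ | between $\Omega(l\kappa^{1/(2r)})$ and $O(l\kappa^{1/4})$ |

For a static plant, playing the previous minimizer gives the ratio $O(l)$. The dependence on $\kappa$ is thus caused by the dynamics.

Next, we ask whether less informative data would suffice. Let $G\ne\tilde G$ be real, proper, stable rational transfer functions of the same size, possibly static. Let $k\ge0$ be the order of the zero of $G-\tilde G$ at $1$, and fix $\alpha$, $l$ and $\Lambda>0$. Consider controllers that know $T$, $S$ and both candidates, but not which candidate is the plant. Let $\mathcal V(T,S)$ be their minimax regret over both plants at rest, all measurement noise, and all costs satisfying Assumption 2 with
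$$\mathcal S^*\le S,\qquad\max_t\|\nabla L_t(z_t^*)\|\le\Lambda .$$
The last condition plays the role of the Lipschitz assumption in [1].

**Theorem 3 (incomplete knowledge).** *For sufficiently large $T$ and all $1\le S\le T$,*
$$\mathcal V(T,S)\gtrsim T^{\frac1{k+1}}S^{\frac k{k+1}} .$$
*If $k\ge1$, a controller built from the model $\tilde G$ attains this rate. The constants depend on $G,\tilde G,\alpha,l,\Lambda$.*

Consequently, data that are consistent with two different stable transfer functions permit no horizon-independent bound in terms of $\mathcal S^*$. For $r=1$, the choice $\tilde G\equiv G(1)$ shows that knowing only the steady-state manifold, as computed in [1, Lemma 1], leads to the rate $\sqrt{TS}$.

*Remark 1 (process noise).* Suppose that the initial state and process noise add an offset $d_t$ to the nominal output. Run Algorithm 1 on the costs $L_t(u,y+\hat d_t)$, where $\hat d_t$ is an estimate of $d_t$. The proof of Theorem 1 applies with $\|d-\hat d\|^2$ in place of $\|x_0\|^2$. Choosing $\hat d_t$ as the measured minus the nominal output turns this term into $\|e\|^2$. With exact measurements, the bound thus holds under arbitrary process noise, against the optimum for the realized noise, with no additional term.

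## V. APPLICATION EXAMPLE – THERMAL CONTROL

### A. Setting

We analyze a single zone,
$$x_{t+1}=ax_t+(1-a)u_t,\qquad y_t=x_t,\qquad x_0=0,\qquad 0<a<1,$$
with $e=0$. Here $G(q)=(1-a)/(q-a)$ and $r=1$. The costs are
$$L_t(u,y)=\tfrac12(u-\xi_t)^2+\tfrac12(y-\vartheta_t)^2,$$
where $\vartheta_t$ is a temperature set point and $-\xi_t$ is an energy price, both measured from nominal values. The optimal steady-state input is $\eta_t=(\xi_t+\vartheta_t)/2$.

### B. The steady-state path length does not bound the regret

Let $\vartheta_t$ be independent uniform signs and $\xi_t=-\vartheta_t$. Then $\eta\equiv0$ and
$$L_t=1+\tfrac12(u^2+y^2)+\vartheta_t(u-y).$$
For any online controller, $(u_t,y_t)$ is independent of $\vartheta_t$, so the expected stage cost is at least $1$. The offline input $u_t=-\vartheta_t/2$ gives $|y_t|\le1/2$ and $\mathbb E[\vartheta_ty_t]=0$, so its expected stage cost is at most $3/4$. Hence some sign sequence forces $\mathcal R\ge(T+1)/4$, although the optimal steady state is constant.

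### C. Comparison to related work

Now let $\vartheta_t=\cos\omega t$ with $0<\omega<\pi$, and $\xi_t=-\sum_{j=1}^{T-t}G_j\vartheta_{t+j}$. The total cost is stationary at $u=0$. Thus $\mathcal S^*=0$, and both versions of Algorithm 1 have zero regret. In contrast,
$$\eta_t=\tfrac12\operatorname{Re}\big[(1-G(e^{-i\omega}))e^{i\omega t}\big]+O(a^{T-t})$$
oscillates with nonzero amplitude.

Fix the data, weight matrix, prediction horizon $\mu$ and step size $\gamma'\in(0,1]$ of the algorithm in [1]. By the identities in the proof of [1, Theorem 2], for $t>\mu$ it satisfies
$$u_t^s=(1-\gamma')u_{t-1}^s+\gamma'\eta_{t-1},\qquad u_t=u^s_{t-\mu-1}+\sum_{j=0}^\mu\pi_j\Delta u^s_{t-j},$$
with constants $\pi_j$. This is a stable filter from $\eta$ to $u$ with unit steady-state gain, so it vanishes at only finitely many frequencies. At every other frequency, $\mathcal R\ge\frac12\|u\|^2$ grows linearly in $T$. This does not contradict [1], whose theorem concerns the steady-state benchmark.

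## VI. CONCLUSION

In the setting of [1], a controller can compete with the optimal input in hindsight, with regret proportional to that input's squared path length plus an initial-state term. The optimal factor is of order $l\sqrt\kappa$ for generic systems, and such a bound requires data that identify the transfer function. We have not determined the exponent of $\kappa$ for $r\ge3$, or the best factor attainable with one gradient per step on a fixed system.

## APPENDIX

### A. Proof of Theorem 1

We first bound the nominal regret $\mathcal R_0=J_0(v)-J_0(v^\circ)$ of the played sequence $v$. Let
$$g=\nabla J_0(v),\qquad X=\langle g,v-v^\circ\rangle,\qquad \Xi=\sum_{t=0}^T\|\hat v_t-v_t^\circ\|^2 .$$
Convexity and the analogue of (2) for $J_0$ give
$$\mathcal R_0\le X,\qquad\|g\|^2\le l_0X,\qquad\alpha_0\|v-v^\circ\|^2\le X. \tag{9}$$

For the analysis only, continue (5) up to $t=T+n$, using the remaining entries of $g$ and setting $\hat v_t=v_t^\circ=v_T^\circ$ for $t>T$. Define
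$$\delta_t=v_t-v_t^\circ,\qquad a_t=\delta_t-\gamma g_{t-n},\qquad b_t=\varepsilon(\hat v_t-v_t^\circ)-\Delta v^\circ_{t+1}.$$
Then $\delta_{t+1}=(1-\varepsilon)a_t+b_t$, and convexity gives
$$\|\delta_{t+1}\|^2\le(1-\varepsilon)\|a_t\|^2+\|b_t\|^2/\varepsilon .$$
Summing over $0\le t\le T+n$ and expanding $\|\delta_t\|^2-\|a_t\|^2$ yields
$$2\gamma\sum_{s=0}^T\langle g_s,\delta_{s+n}\rangle+\varepsilon\|a\|^2\le\|v_0^\circ\|^2+\frac{\|b\|^2}\varepsilon+\gamma^2\|g\|^2. \tag{10}$$

Since $\delta_{t+1}-\delta_t=-\gamma g_{t-n}-\varepsilon a_t+b_t$, replacing $\delta_{s+n}$ by $\delta_s$ changes the left-hand side of (10) by at most
$$2n\gamma\|g\|\big(\gamma\|g\|+\varepsilon\|a\|+\|b\|\big)\le(2n+2n^2)\gamma^2\|g\|^2+\varepsilon^2\|a\|^2+\|b\|^2 .$$
As $\varepsilon\le1$, we obtain
$$2\gamma X\le\|v_0^\circ\|^2+2\|b\|^2/\varepsilon+2(n+1)^2\gamma^2\|g\|^2 .$$
The last term is at most $\gamma X$ by (9) and the choice of $\gamma$. Therefore,
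$$\gamma X\le4\mathcal S(v^\circ)/\varepsilon+4\varepsilon\Xi. \tag{11}$$

For Algorithm 1, Lemma 3 and $\varepsilon=1/H$ give $\mathcal R_0\lesssim lH\mathcal S(v^\circ)$. For the one-gradient version, (9) gives $4\varepsilon\Xi\le\gamma X/2$, so
$$\mathcal R_0\le\frac{64\,\mathcal S(v^\circ)}{\gamma^2\alpha_0}\lesssim l\kappa\,\mathcal S(v^\circ).$$

It remains to treat the initial state. The true cost is $J(v)=\sum_tL_t((\Phi v)_t+(0,d_t))$ with $d_t=CA^tx_0$, so $\|d\|\lesssim\|x_0\|$. Let $v^*$ be its minimizer. Lemma 1 gives $\mathcal S(v^*)\lesssim\mathcal S^*$. By smoothness, $\|\nabla J-\nabla J_0\|\le\beta$ everywhere for some $\beta\lesssim l\|d\|$. Hence
$$\|v^*-v^\circ\|\le\beta/\alpha_0\lesssim\kappa\|d\|, \tag{12}$$
and $\mathcal S(v^\circ)\lesssim\mathcal S^*+\kappa^2\|d\|^2$. Finally,
$$\mathcal R\le J_0(v)-J_0(v^*)+\beta\|v-v^*\|\le\mathcal R_0+\beta\|v-v^\circ\|+\frac{\beta^2}{\alpha_0}\le2\mathcal R_0+\frac{2\beta^2}{\alpha_0},$$
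where we used $\frac{\alpha_0}2\|v-v^\circ\|^2\le\mathcal R_0$. Both claims follow. ∎

### B. Proof of Theorem 2

We construct two problems with identical costs before a time $t_0$, whose optimal inputs drift apart slowly.

**Quiet phase.** Let $\hat G=G-G(1)$ and $\theta=(1+\|G(1)\|)^2$, and define $h$ by $h^{2r}=\kappa/\theta^2$. Assume first that $h$ exceeds a large system-dependent constant. The cost
$$Q(u,y)=\frac{\theta\alpha}2\|u\|^2+\frac l{2\theta}\|y-G(1)u\|^2$$
satisfies Assumption 2, because the map $(u,y)\mapsto(u,y-G(1)u)$ and its inverse have norm at most $\sqrt\theta$.

Let $Z=G^{(r)}(1)/r!\ne0$. As $h\to\infty$,
$$\det\big(I+h^{2r}\hat G(e^{-s/h})^\top\hat G(e^{s/h})\big)\to\det\big(I+(-1)^rs^{2r}Z^\top Z\big)$$
locally uniformly in $s\in\mathbb C$. The limit is a nonconstant even polynomial that is positive on the imaginary axis. It therefore has a zero with positive real part. By Hurwitz's theorem, for large $h$ there are $\rho\in\mathbb C$ and $w\in\mathbb C^m\setminus\{0\}$ with
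$$|\rho|-1\asymp|\rho-1|\asymp1/h,\qquad w+h^{2r}\hat G(1/\rho)^\top\hat G(\rho)w=0. \tag{13}$$
After multiplying $w$ by a complex scalar, $\|\operatorname{Re}w\|=1$ and $\|w\|\le\sqrt2$. For large $h$, the matrix $|\rho|A$ is Schur stable.

Let $t_0=T-n+1$ and
$$z_t^e=(u_t^e,y_t^e)=\operatorname{Re}\big[\rho^{t-t_0}(w,G(\rho)w)\big],\qquad t\ge0 .$$
This is a trajectory of (1) with initial state $x_0^e=\operatorname{Re}[\rho^{-t_0}(\rho I-A)^{-1}Bw]$. Write $\nabla Q(z_t^e)=(p_t,\lambda_t)$. By (13),
$$p_s+\sum_{t\ge s}G_{t-s}^\top\lambda_t=0\qquad\text{for all }s\ge0. \tag{14}$$

**Final phase.** By observability, there are $\tilde\lambda_{t_0},\dots,\tilde\lambda_T$ with
$$\sum_{j=0}^{n-1}(CA^j)^\top\tilde\lambda_{t_0+j}=\sum_{j\ge0}(CA^j)^\top\lambda_{t_0+j}. \tag{15}$$
Put $\tilde p_s=-\sum_{t=s}^TG_{t-s}^\top\tilde\lambda_t$ for $t_0\le s\le T$, and define
$$L_t^\pm(z)=\begin{cases}Q(z),&t<t_0,\\ \frac l2\|z\mp z_t^e\|^2\pm\langle(\tilde p_t,\tilde\lambda_t),z\rangle,&t\ge t_0.\end{cases}$$

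For the initial state $\pm x_0^e$, the total cost is stationary at $\pm u^e$. For inputs at times $s<t_0$, this follows from (14), (15) and $G_{t-s}=CA^{t-t_0}A^{t_0-1-s}B$ for $t\ge t_0$. For $s\ge t_0$, it follows from the definition of $\tilde p_s$.

For the initial state $0$, the optimal inputs are $\pm\bar u$ by symmetry. By (12), $\|\bar u-u^e\|\lesssim\kappa\|x_0^e\|$, which tends to zero as $T\to\infty$. For large $T$, therefore, $\|\bar u_{t_0}\|\ge1/2$ and
$$\mathcal S(\bar u)\lesssim\frac{|\rho-1|^2|\rho|^{2n}}{|\rho|^2-1}\lesssim\frac1h .$$

**Regret.** The controller chooses the same $u_{t_0}$ in both problems. The total cost is quadratic and stationary at its optimum, and the stage Hessian at time $t_0$ is $lI$. Hence
$$\mathcal R^\pm\ge\tfrac l2\|u_{t_0}\mp\bar u_{t_0}\|^2 .$$
For one of the signs, this is at least $l/8\gtrsim lh\,\mathcal S(\bar u)$.

If $h$ is below the chosen threshold, then $\kappa\lesssim1$. In this case, take $L_t=\frac l2\|z\|^2$ for $t<T$ and $L_T^\pm=\frac l2\|z\mp(w,Dw)\|^2$ with a real unit vector $w$. Then $\mathcal S^*=1$, and one sign gives $\mathcal R\ge l/2$.

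In both cases, scaling the centers and linear terms of the costs gives $\mathcal S^*=S$ with the same ratio. ∎

### C. Proof of Theorem 3

Constants in this proof may depend on $G,\tilde G,\alpha,l,\Lambda$.

**Lower bound.** Let $\mathbf G$ and $\tilde{\mathbf G}$ be the input-output Toeplitz matrices on $[0,T]$. Choose $\omega_0\in(0,1]$ such that $\|(G-\tilde G)(e^{i\omega})\|\asymp\omega^k$ on $(0,\omega_0]$, and set
$$\omega=\omega_0(S/T)^{1/(2k+2)} .$$
Let $\nu$ be a leading unit left singular vector of $(G-\tilde G)(e^{i\omega})$, and let $\lambda_t=\operatorname{Re}(e^{i\omega t}\nu)$. For a small constant $\sigma>0$, use the same costs for both plants,
$$L_t(u,y)=\tfrac\alpha2\big(\|u\|^2+\|y\|^2\big)+\sigma\big(\lambda_t^\top y-(\tilde{\mathbf G}^\top\lambda)_t^\top u\big).$$
For the plant $\tilde G$, the linear terms sum to zero, so the optimal input is $0$. For the plant $G$, it is the solution $\bar u$ of
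$$\alpha(I+\mathbf G^\top\mathbf G)\bar u=-\sigma(\mathbf G-\tilde{\mathbf G})^\top\lambda .$$

A stable Toeplitz matrix multiplies a bounded complex sinusoid by its frequency response, up to an error whose norm is $O(1)$ uniformly in $T$ and $\omega$. Its transpose does the same with the conjugate transpose $(\cdot)^{\mathsf H}$ of the response. Since $\|(I+\mathbf G^\top\mathbf G)^{-1}\|\le1$, the sequence $\bar u/\sigma$ is within $O(1)$ in norm of $(\operatorname{Re}(e^{i\omega t}w))_t$, where
$$w=-\alpha^{-1}\big[(I+G^{\mathsf H}G)^{-1}(G-\tilde G)^{\mathsf H}\big](e^{i\omega})\,\nu,\qquad\|w\|\asymp\omega^k .$$

It follows that $\mathcal S(\bar u)\lesssim\sigma^2(T\omega^{2k+2}+1)\lesssim\sigma^2S$. The stage gradients along both optima are $O(\sigma)$. Both instances are thus admissible for a small constant $\sigma$.

Replacing $\nu$ by $i\nu$ if necessary, we have $\sum_t\|\operatorname{Re}(e^{i\omega t}w)\|^2\ge T\|w\|^2/2$. Since $T\omega^{2k}\gtrsim T^{1/(k+1)}\to\infty$, this gives $\|\bar u\|^2\gtrsim T\omega^{2k}$ for large $T$.

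With the noise $e_t=-y_t$, the controller produces the same input $u$ for both plants. Its two regrets are at least $\frac\alpha2\|u\|^2$ and $\frac\alpha2\|u-\bar u\|^2$. One of them is therefore at least
$$\tfrac\alpha8\|\bar u\|^2\gtrsim T^{1/(k+1)}S^{k/(k+1)} .$$

**Upper bound.** Let $k\ge1$, so that both plants have the same matrix $M$. Construct $\Phi$ as in Lemma 1 from a minimal realization of $\tilde G$, whose order we now call $n\ge0$. Multiply it on the right by an invertible matrix so that $\bar\Phi=M$. Set
$$H=\lceil H_0(T/S)^{1/(2k+2)}\rceil$$
for a large constant $H_0$.

For $t\ge H+n$, take $\psi$ from (4) and define
$$\Psi_s=\sum_j\Phi_j\psi(s-j),\qquad f_t(u)=\sum_{s=t-H-n}^t\Psi_s^\top\nabla L_s(Mu).$$
We have $\|\Psi_s-\psi(s)M\|\lesssim1/H$ and $\sum_s\psi(s)\ge H/4$. Hence $f_t$ is Lipschitz and strongly monotone, with modulus at least $\alpha H/4-O(1)\gtrsim H$. The controller applies the zero of $f_t$ as $u_{t+1}$, and applies $0$ up to time $H+n$.

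The columns of $\Psi$ are trajectories of $\tilde G$ from rest, supported in $[t-H-n,t]$. Moreover, $G-\tilde G$ equals $(1-q^{-1})^k$ times a stable filter. Feeding the input parts of these columns to either plant therefore reproduces $\Psi$ up to errors whose norms sum to
$$\lesssim\sum_s|\Delta^k\psi(s)|\lesssim H^{1-k}.$$
By optimality, the sequence $\nabla L_s(z_s^*)$ is orthogonal to all trajectories of the true plant from rest. Its entries are bounded by $\Lambda$, so
$$\Big\|\sum_s\Psi_s^\top\nabla L_s(z_s^*)\Big\|\lesssim H^{1-k}.$$

Strong monotonicity and smoothness now give
$$\|u_{t+1}-u_t^*\|\lesssim\frac{\|f_t(u_t^*)\|}{H}\lesssim H^{-k}+\frac1H\sum_{s=t-H-n}^t\big(\|u_t^*-u_s^*\|+\|Mu_s^*-z_s^*\|\big).$$
By the Cauchy–Schwarz inequality,
$$\|u_{t+1}-u_t^*\|^2\lesssim H^{-2k}+\sum_{s=t-H-n}^t\Big(H\|\Delta u_s^*\|^2+\frac1H\|Mu_s^*-z_s^*\|^2\Big).$$
The sequence $z^*-Mu^*$ is the output of a stable filter driven by $\Delta u^*$, so its squared norm is $\lesssim S$. The initial steps contribute $\sum_{t\le H+n}\|u_t^*\|^2\lesssim H^2S$, and replacing $u_t^*$ by $u_{t+1}^*$ adds $\lesssim S$. Summing over $t$ and using smoothness of the total cost at its minimizer,
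$$\mathcal R\lesssim\|u-u^*\|^2\lesssim TH^{-2k}+H^2S\lesssim T^{\frac1{k+1}}S^{\frac k{k+1}} .\qquad∎$$

## REFERENCES

[1] M. Nonhoff and M. A. Müller, "Online convex optimization for data-driven control of dynamical systems," arXiv:2204.13680, 2022.

[2] M. Nonhoff and M. A. Müller, "Online gradient descent for linear dynamical systems," arXiv:1912.09311, 2019.

[3] M. Nonhoff and M. A. Müller, "Data-driven online convex optimization for control of dynamical systems," *IEEE CDC*, 2021.

[4] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," *NeurIPS*, 2019.

[5] G. Goel and B. Hassibi, "Online estimation and control with optimal pathlength regret," arXiv:2110.12544, 2021.

[6] P. Zhao, Y.-X. Wang, and Z.-H. Zhou, "Non-stationary online learning with memory and non-stochastic control," *AISTATS*, 2022.

[7] D. Baby and Y.-X. Wang, "Optimal dynamic regret in LQR control," *NeurIPS*, 2022.

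[8] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029, 2026.

[9] V. Hebbar, S. Hutchinson, M. Alizadeh, and C. Langbort, "Steady-state based approach to online non-stochastic control," arXiv:2604.17686, 2026.

[10] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," *NeurIPS*, 2017.

[11] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[12] G. Goel, Y. Lin, H. Sun, and A. Wierman, "Beyond online balanced descent: An optimal algorithm for smoothed online optimization," *NeurIPS*, 2019.

[13] E. A. Wan, "Adjoint LMS: An efficient alternative to the filtered-x LMS and multiple error LMS algorithms," *IEEE ICASSP*, 1996.

[14] J. Langford, A. J. Smola, and M. Zinkevich, "Slow learners are fast," *NeurIPS*, 2009.

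[15] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[16] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[17] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.
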